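# Distributed optimization from relative positions for discrete-time multiagent systems with nonconvex input constraints and unbounded connectivity intervals

Claude

*Autonomous unpublished manuscript*

This paper studies distributed optimization for discrete-time agents with nonconvex input constraints on switching directed graphs. Each agent knows its own position, objective and input set, bounds on its incoming weights, its index, and the number of agents. It receives no messages, and measures without noise one coordinate of a weighted sum of relative positions. We give a deterministic algorithm that drives all agents to the least-norm optimal point for any convex objectives whose sum has a minimizer. It requires that the admissible inputs of each agent positively span the space and that the edges occurring infinitely often form a strongly connected graph. The graphs may be unbalanced, and the time they take to become jointly connected may grow arbitrarily fast. Both conditions are shown to be necessary for deterministic first-order algorithms. If each input set contains a neighborhood of the origin, the objective error decays geometrically in the number of completed connectivity intervals, without smoothness or strong convexity.

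**Keywords:** multiagent systems, nonconvex input constraints, unbalanced switching topologies, distributed optimization

**PACS:** 05.65.+b, 02.10.Yn

## 1. Introduction

In distributed optimization, a group of agents must agree on a minimizer of a sum of privately known functions. Early algorithms used balanced switching graphs.[1] Balance was later removed by exchanging auxiliary variables, either with known out-degrees[2,3] or with known network size and agent indices.[4] The rates are sublinear for general convex objectives[2] and geometric for smooth strongly convex ones.[3] On undirected graphs, the signs of the relative states suffice.[5] Physical agents also have limited actuators. A nonconvex constraint operator was used for consensus in Ref. [6] and for optimization in Refs. [7–10]. In particular, the main theorem of Shen, Su and Hou[8] gives optimal consensus under nonconvex input constraints. It assumes balanced graphs that are jointly strongly connected over intervals of bounded length.

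To our knowledge, all the results above for deterministic switching graphs need such a bound. Without it, averaging on directed graphs can fail even to reach consensus.[11] Results that avoid the bound assume bidirectional links and a common minimizer,[12] slowly growing intervals,[13] or a stochastic link model,[14] or they compute only a maximum.[15] Numbered agents that exchange messages could simply wait for acknowledgments. The controller of Ref. [8], however, sees only a weighted sum of relative positions. This sum does not identify the neighbors, its terms can cancel, and the positions that produce it must themselves converge.

In this paper, we remove both the balance condition and the bound on the intervals, using only one coordinate of that sum. We also allow nonsmooth objectives without local minimizers, and input sets with empty interior. The resulting conditions on the graphs and input sets are necessary as well as sufficient. For input sets containing a ball about the origin, we obtain a geometric rate in the number of connectivity intervals. In contrast to Ref. [8], the agents use function values, bounds on their own weights, their indices and the network size. Some way of distinguishing agents is unavoidable on unbalanced graphs. Knowledge of the size can be replaced by a common bound on the problem data.

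Several ingredients come from earlier work. Signaling by motion appears in Refs. [16,17], where each robot observes the others individually. Our optimization routine is the shallow-cut ellipsoid method[18] with Tikhonov regularization, and the idea of transmitting rounded cuts is from Ref. [19]. Advancing by acknowledged rounds is the principle of network synchronizers.[20] The new part is a switching mechanism that carries out these rounds through a single sum with unknown weights, from arbitrary initial positions, while moving the whole group.

**Notation:** $\|x\|$ is the Euclidean norm and $x^{\mathrm T}$ is the transpose of $x$. The first coordinate $[x]_1$ is called the *height* of $x$, and $\mathbf e$ is the first unit vector of $\mathbb R^r$. The convex hull of $K$ is $\operatorname{conv}K$. For a binary string $\beta$, $|\beta|$ is its length and $\beta b$ is its extension by the bit $b$. The empty string is $\emptyset$.

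## 2. Preliminaries

Let $\mathcal H(k)$, $k\ge0$, be directed graphs on $\mathcal N=\{1,\ldots,n\}$, where $n\ge2$. An edge $(j,i)$ means that agent $i$ senses agent $j$, and has weight $a_{ij}(k)>0$. The set of such *neighbors* $j$ is $N_i(k)$.

Put $k_0=0$. Let $k_{l+1}$ be the least integer greater than $k_l$ for which the union of $\mathcal H(k_l),\ldots,\mathcal H(k_{l+1}-1)$ is strongly connected, if one exists. We call $[k_l,k_{l+1})$ a *connectivity interval* and write
$$l(k)=\max\{l:k_l\le k\}.$$
During each connectivity interval, every nonempty proper subset of $\mathcal N$ receives an edge from its complement.

## 3. Model and problem statement

The agents obey
$$x_i(k+1)=x_i(k)+\mathrm S_{U_i}(u_i(k))T,\qquad x_i(k)\in\mathbb R^r, \tag{1}$$
where $T>0$ and $U_i$ is a closed set containing $0$. The set of *admissible inputs* is
$$K_i=\{u:\lambda u\in U_i\text{ for all }0\le\lambda\le1\}.$$
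The operator of Refs. [6,8] is $\mathrm S_{U_i}(u)=\lambda u$, with the largest $\lambda\in[0,1]$ such that $\lambda u\in K_i$. It takes values in $K_i$ and fixes every point of $K_i$.

Agent $i$ knows $i$, $n$, $T$, $U_i$ and its own position. Its only information about the other agents is
$$w_i(k)=\sum_{j\in N_i(k)}a_{ij}(k)\,[x_j(k)-x_i(k)]_1. \tag{2}$$
It knows neither $N_i(k)$ nor the weights. The goal is to
$$\text{minimize }F(x)=\sum_{i=1}^nf_i(x), \tag{3}$$
where agent $i$ can evaluate $f_i$ and a fixed selection of its subgradients.

**Assumption 1** Each $K_i$ positively spans $\mathbb R^r$, that is, $0$ is an interior point of $\operatorname{conv}K_i$.

**Assumption 2** Each $f_i:\mathbb R^r\to\mathbb R$ is convex, and the set $X$ of minimizers of $F$ is nonempty.

**Assumption 3** Agent $i$ knows a number $\kappa_i\ge1$ such that, for all $k$, $a_{ij}(k)\ge1/\kappa_i$ for $j\in N_i(k)$ and $\sum_{j\in N_i(k)}a_{ij}(k)\le\kappa_i$.

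We write $x^*$ for the least-norm point of $X$, $F^*=F(x^*)$ and $d=n+r$. The following lemma lets an agent set its height in one step and correct its other coordinates afterwards.

**Lemma 1** Under Assumption 1, there are $\gamma_i,\Gamma_i>0$, depending only on $U_i$ and $T$, with the following property. If $\|z'-z\|\le\gamma_i$ and $\nu>0$, a finite nonempty sequence of inputs in $K_i$ takes agent $i$ from $z$ to $z'$, and its position $x$ after each input satisfies
$$|[x-z']_1|\le\nu,\qquad\|x-z'\|\le\Gamma_i\|z'-z\|.$$

**Proof** Choose $\omega_1,\ldots,\omega_J\in K_i$ whose convex hull contains a ball of radius $\rho>0$ about $0$. Put $V=\max_j\|\omega_j\|$ and $\gamma_i=\rho T$. Some $\omega_j$ has height at least $\rho$, and some has height at most $-\rho$. Hence one input $\lambda\omega_j$ with $0\le\lambda\le\|z'-z\|/(\rho T)$ brings the agent to the height of $z'$.

The remaining displacement $\Delta$ has height zero and satisfies $\|\Delta\|\le(1+V/\rho)\|z'-z\|$. Write $\Delta=T\sum_j\lambda_j\omega_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j=\|\Delta\|/(\rho T)$. Repeat the inputs $\lambda_1\omega_1/M,\ldots,\lambda_J\omega_J/M$ for $M$ cycles. The agent stays within $V\|\Delta\|/(\rho M)$ of the segment $[z'-\Delta,z']$. For large $M$ the inputs are admissible and the claim holds with $\Gamma_i=(1+V/\rho)^2$. ∎

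We call this sequence a *move to $z'$ with tolerance $\nu$*. The *ball case* is the case in which every $U_i$ contains a ball about $0$. There we choose $\gamma_i$ so that $U_i$ contains the closed ball of radius $\gamma_i/T$, and each move is the single input $(z'-z)/T$.

## 4. Main results

### 4.1. Algorithm and model transformations

**(1) Algorithm**

Each agent holds a *level* $L\in\{8,8^3,8^9,\ldots\}$. Agent $i$ starts at the least level satisfying
$$L\ge\max\{\|x_i(0)\|+1,\ 8\kappa_i,\ 2/\gamma_i\}. \tag{4}$$
Levels never decrease. The objects below depend on $L$, which we suppress.

*The planner.* Each agent runs its own copy of a deterministic program that reads a binary string. After a string $\beta$ has been read, agent $i$ can compute a *vote* $v_i(\beta)\in\{0,1\}$ for the next bit. Votes not specified below are zero. The variables of the program depend only on the bits read.

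The main routine, Search$(\varepsilon)$, works with $\zeta=(x,\tau_1,\ldots,\tau_n)\in\mathbb R^d$ and
$$\phi(\zeta)=\sum_i\tau_i+\varepsilon\|x\|^2.$$
Starting from $\zeta=0$ and $A=I_d/\varepsilon$, it repeats the following steps $\lceil33d^2\ln(1/\varepsilon)\rceil$ times.

(a) Read $n$ bits. For the $i$th bit, agent $i$ votes 1 if $f_i(x)>\tau_i$.

(b) Read $d\lceil\log_2(8d^2+1)\rceil$ further bits.

- If all bits in (a) were zero, ignore these bits, *record* $\zeta$, and let $\hat p$ be the unit vector along $A^{\mathrm T}\nabla\phi(\zeta)$.
- Otherwise, let $i$ be the position of the first 1 in (a). Agent $i$ takes its subgradient $\chi$ of $f_i(x)-\tau_i$ at $\zeta$ and forms $p=A^{\mathrm T}\chi/\|A^{\mathrm T}\chi\|$. It rounds each entry of $4d^2p$ to a nearest integer and votes the binary code of the result. Let $\hat p$ be the normalization of the vector read. If the code is invalid or represents zero, let $\hat p$ be a fixed unit vector.

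(c) With $\theta=(4d-1)/(8d(d+1))$, replace $(\zeta,A)$ by
$$\zeta^+=\zeta-\theta A\hat p,\qquad A^+=\sqrt{1+\tfrac1{2d^2}}\;A\Big(I_d-\big(1-\sqrt{\tfrac d{d+1}}\big)\hat p\hat p^{\mathrm T}\Big). \tag{5}$$

The output is the $x$-part of the first recorded point with least $\phi$, or $0$ if none was recorded.

The planner keeps a reference point $c$, initially $\hat x_{-1}=L\mathbf e$, and runs phases $h=0,1,\ldots$. Phase $h$ begins with Search$(\varepsilon_h)$, where $\varepsilon_h=L^{-2^h}$. Call the output $\hat x_h$. If $\|\hat x_h\|>L$, the string read so far is *marked* and $\hat x_h$ is replaced by $0$. The planner then reads $4L^2$ more bits, adding $(\hat x_h-\hat x_{h-1})/(4L^2)$ to $c$ after each one.

Let $c(\beta)$ be the reference point after $\beta$ has been read. For every string,
$$\|c(\beta)\|\le L,\qquad\|c(\beta b)-c(\beta)\|\le1/(2L).$$

*States and targets.* Put $g_t=2^{-t}/(4L)$. Define base points by $y(\emptyset)=L\mathbf e$ and, for $|\beta|=t$,
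$$y(\beta b)=\begin{cases}c(\beta b),&\text{if }|[c(\beta b)-y(\beta)]_1|\ge g_t,\\ c(\beta b)+2g_t\mathbf e,&\text{otherwise.}\end{cases}$$
Then
$$|[y(\beta b)-y(\beta)]_1|\ge g_t,\qquad\|y(\beta b)-y(\beta)\|\le1/L. \tag{6}$$

A *state* is a triple $(\beta,q,b)$ with $q\in\{0,\ldots,2n-1\}$ and $b\in\{0,1\}$. Its *round* is $t=|\beta|$, its *rung* is $m=2q+b$, and its *target* is
$$z=y(\beta)+o_{t,m}\mathbf e,\qquad o_{t,m}=g_tL^{2m-8n-2}. \tag{7}$$
Note that $o_{t,m}\le g_tL^{-4}$ and $\|z-c(\beta)\|\le5g_t\le2^{-t}$. To *enter* a state means to start a move to its target with tolerance $o_{t,0}$.

*The switching mechanism.* On adopting a level $L$, including at time $0$, an agent becomes *traveling*. It goes to $(L-1/L)\mathbf e$ by $2L^2$ moves of equal displacement and tolerance $1/(2L)$. It then enters $(\emptyset,0,0)$ and is *active* until it changes level. An active agent is *at rest* when its last move is complete.

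An agent $i$ at rest in the state $(\beta,q,b)$ at time $k$ applies the first of the following rules whose condition holds. If none holds, it sets $u_i(k)=0$.

- **R1.** If $\beta$ is marked, or the agent has measured $w_i>L^2$ at any time up to $k$ while at level $L$, adopt the level $L^3$.
- **R2.** If $q\in\{i-1,n+i-1\}$, enter $(\beta,q+1,\max\{b,v_i(\beta)\})$ when $q<2n-1$, and enter $(\beta b,0,0)$ when $q=2n-1$.
- **R3.** If $q\ge n$ and $|w_i(k)|\ge g_t/L$, enter $(\beta b,0,0)$.
- **R4.** If $o_{t,m'}/L<w_i(k)<Lo_{t,m'}$ for a rung $m'=2q'+b'>2q+b$, enter $(\beta,q',b')$.

The intervals in R4 are disjoint. A decision at time $k$ supplies $u_i(k)$, and the new level or state counts from time $k+1$. By Eqs. (4) and (6), every move has length at most $2/L\le\gamma_i$, so Lemma 1 applies.

**Remark 1** The counter $q$ passes twice through the agents in each round. The first pass collects the votes and confirms that nobody remains in the previous round. The second pass distributes the result. A large signal is therefore ignored in the first pass and means "advance" in the second. Rule R1 recovers agents that were misled before the group assembled.

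**(2) Model transformations**

We describe the closed loop by one integer per agent. For a given level, define the *true strings* by
$$\beta_0=\emptyset,\qquad\beta_{t+1}=\beta_tb_t,\qquad b_t=\max_iv_i(\beta_t).$$
They do not depend on the graphs. For $s=2nt+q$ with $0\le q<2n$, the *true state of rank $s$* is
$$\sigma_s=\Big(\beta_t,\ q,\ \max_{1\le i\le\min\{q,n\}}v_i(\beta_t)\Big), \tag{8}$$
where an empty maximum is zero. Within a round, the rung of $\sigma_s$ increases strictly with $s$. The *owner* of $s$ is agent $(s\bmod n)+1$. At $\sigma_s$, the condition of R2 holds exactly for the owner, and R2 leads to $\sigma_{s+1}$.

Targets at level $L$ have norm at most $L+1$. Hence every trip at level $L$ starts at a point of norm at most $L-1$, by Eq. (4) or because $L^{1/3}+1\le L-1$. It follows that every agent of level $L$, whether or not its state is true, satisfies
$$\begin{aligned}
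&|[x_i]_1|\le2L&&\text{always},\\
&[x_i]_1\le L-1/(2L)&&\text{while traveling},\\
&|[x_i-y(\beta)]_1-o_{t,m}|\le o_{t,0}&&\text{while active.}
\end{aligned} \tag{9}$$
An agent at rest is exactly at its target.

### 4.2. Main theorem

We first state the connectivity assumption and prove four lemmas.

**Assumption 4** For every $k$, the union of $\mathcal H(k),\mathcal H(k+1),\ldots$ is strongly connected.

**Remark 2** Equivalently, the edges that occur infinitely often form a strongly connected graph, or $l(k)\to\infty$. Nothing is assumed about $k_{l+1}-k_l$.

**Lemma 2** Under Assumption 2, there is $\bar\varepsilon\in(0,1)$ with the following property. If $\varepsilon\le\bar\varepsilon$ and every bit read is the maximum of the votes, then the output of Search$(\varepsilon)$ satisfies
$$F(\hat x)-F^*\le(\|x^*\|^2+1)\varepsilon,\qquad\|\hat x\|^2\le\|x^*\|^2+\varepsilon. \tag{10}$$

**Proof** Let $G$ be a common Lipschitz constant of the $f_i$ on the unit ball about $x^*$. Let $D\subset\mathbb R^d$ be the ball of radius $\varepsilon^3$ whose center has $x=x^*$ and $\tau_i=f_i(x^*)+(G+1)\varepsilon^3$. Put $\Phi=F^*+\varepsilon\|x^*\|^2+\varepsilon^2$. For small $\varepsilon$, every $\zeta'=(x',\tau')\in D$ satisfies $\|\zeta'\|\le1/\varepsilon$, $f_i(x')\le\tau_i'$ for all $i$, and
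$$\phi(\zeta')\le F^*+n(G+2)\varepsilon^3+\varepsilon(\|x^*\|+\varepsilon^3)^2\le\Phi.$$

Suppose that no recorded point has $\phi\le\Phi$. We show by induction that $D$ stays in the ellipsoid $\{\zeta+A\eta:\|\eta\|\le1\}$. Let $\zeta'=\zeta+A\eta\in D$ with $\|\eta\|\le1$.

If $\zeta$ is recorded, convexity gives $\nabla\phi(\zeta)^{\mathrm T}(\zeta'-\zeta)<0$, so $\hat p^{\mathrm T}\eta<0$. Otherwise the subgradient inequality gives $\chi^{\mathrm T}(\zeta'-\zeta)<0$, so $p^{\mathrm T}\eta<0$. Rounding changes $p$ by at most $\sqrt d/(8d^2)\le1/(8d)$, and normalizing changes it by at most as much again. In both cases $\xi=\hat p^{\mathrm T}\eta$ lies in $[-1,1/(4d)]$. Therefore
$$\begin{aligned}
&\|\eta-\xi\hat p\|^2+(1+\tfrac1d)(\xi+\theta)^2\\
&\quad=\|\eta\|^2+\tfrac1d(\xi+1)(\xi-\tfrac1{4d})+\tfrac1{4d^2}+(1+\tfrac1d)\theta^2\le1+\tfrac1{2d^2}.
\end{aligned}$$
By Eq. (5), this says $\|(A^+)^{-1}(\zeta'-\zeta^+)\|\le1$, which completes the induction.

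On the other hand, $\ln(1+1/d)\ge3/(4d)$, so
$$\Big(\frac{\det A^+}{\det A}\Big)^2=\Big(1+\frac1{2d^2}\Big)^d\frac d{d+1}\le e^{-1/(4d)}.$$
At termination $\det A\le\varepsilon^{-d+33d/8}<\varepsilon^{3d}$, so the ellipsoid has smaller volume than $D$. This is a contradiction.

A recorded point satisfies $f_i(x)\le\tau_i$ for all $i$. Hence $F(\hat x)+\varepsilon\|\hat x\|^2\le\Phi$, which gives Eq. (10). ∎

**Lemma 3** Let Assumptions 1–3 hold. Let agent $i$ be at rest at level $L$ with string $\beta$, round $t$ and rung $m$. Call a neighbor *near* if it is active at level $L$ with string $\beta$, and *far* otherwise. Let $\bar m$ be the largest rung among $i$ and its near neighbors.

(1) If there is no far neighbor, the condition of R3 fails. The condition of R4 holds if and only if $\bar m>m$, and then $m'=\bar m$.

(2) Suppose that there are far neighbors, and that either all are at least $g_t/2$ higher than $i$ or all are at least $g_t/2$ lower. Then $|w_i|>g_t/L$, and the condition of R4 fails.

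**Proof** By Eq. (4), each incoming weight is at least $8/L$ and their sum is at most $L/8$. By Eq. (9), the height of a near neighbor relative to $i$ lies in $[-o_{t,m},2o_{t,\bar m}]$. The total contribution of the near neighbors to $w_i$ thus has modulus at most
$$Lo_{t,\bar m}/4\le g_tL^{-3}/4.$$

In case (1), this excludes R3 and every rung above $\bar m$. If $\bar m>m$, then $o_{t,0}\le o_{t,m}\le L^{-2}o_{t,\bar m}$, and
$$w_i\ge\Big(\frac8L(1-2L^{-2})-\frac1{8L}\Big)o_{t,\bar m}>\frac{o_{t,\bar m}}L.$$
So $w_i$ lies in the interval of rung $\bar m$.

In case (2), $|w_i|\ge4g_t/L-g_tL^{-3}/4>g_t/L$. All intervals in R4 lie in $(0,g_tL^{-3})$. ∎

**Lemma 4** Let Assumptions 1–3 hold. At any time, the following statements hold for the *top level* $L$, meaning the largest current level.

(1) Every active agent of level $L$ is in a true state. If $\bar s$ is the largest rank of these agents, the owner of each $s<\bar s$ is active at level $L$ with rank greater than $s$. Consequently, all these ranks lie in $[\bar s-n+1,\bar s]$, and if $\bar s\ge n$, all agents are active at level $L$.

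(2) An agent of level $L$ applies R1 only if its string is marked. Rule R2 raises its rank by one. Rules R3 and R4 take it to a true state of higher rank, at most $\bar s$.

(3) Suppose that all agents are active at level $L$. If an agent of least rank is at rest and has a neighbor of higher rank, it applies one of the rules.

**Proof** The last sentence of (1) follows from the preceding one. Indeed, if $\bar s\ge n$, each agent owns one of $\bar s-n,\ldots,\bar s-1$, and if $\bar s<n$ the rank bound is trivial.

We first show that (1) at a given time implies (2) and (3) at that time. While $L$ is the top level, Eq. (9) gives $|w_i|\le(L/8)(4L)<L^2$. This proves the claim about R1. The claim about R2 follows from Eq. (8).

Now let $i$ be at rest at level $L$ with rank $2nt+q$. By (1), there are three cases:

- If $q<n$ and $t=0$, every far neighbor is traveling or has a lower level.
- If $q<n$ and $t\ge1$, every far neighbor is in a true state of round $t-1$.
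- If $q\ge n$, every far neighbor is in a true state of round $t+1$.

In the first case, $i$ has height at least $L$. By Eq. (9), its far neighbors have height at most $L-1/(2L)$.

In the other cases, let $t'$ and $t'+1$ be the two rounds involved. Their base heights differ by at least $g_{t'}$, by Eq. (6). Each agent in these rounds is between $0$ and $2g_{t'}L^{-4}$ above its base. Thus all far neighbors are on one side of $i$, at a height difference of at least $g_{t'}(1-2L^{-4})\ge g_t/2$.

Lemma 3 therefore applies in every case. Rule R4 can only copy the state of a near neighbor of higher rank. Rule R3 can only be applied when a neighbor is in round $t+1$. Since $q\ge n$ implies $b=b_t$, it then leads to $\sigma_{2n(t+1)}$. This proves (2).

For (3), if a neighbor is in a later round, then $q\ge n$ and the condition of R3 holds. Otherwise all neighbors are near and $\bar m>m$, so the condition of R4 holds.

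Finally, we prove (1) by induction on time. At time $0$, and whenever the top level has just increased, no agent of the top level is active. Consider a step in which the top level is unchanged, so that no agent of that level applies R1. By (2), states remain true and ranks do not decrease. Newly active agents have rank $0$. The largest rank increases only when the owner of $\bar s$ passes from $\sigma_{\bar s}$ to $\sigma_{\bar s+1}$. Hence (1) is preserved. ∎

**Lemma 5** Let Assumptions 1–4 hold. There is a level $\bar L$, independent of the graphs and weights, that no agent exceeds. Eventually all agents remain active at level $\bar L$, and their rounds $t_i(k)$ tend to infinity.

In the ball case there is also a constant $l_0$, independent of the graphs and weights, such that whenever $l(k)>l_0$, all agents are active at level $\bar L$ and
$$t_i(k)\ge\frac{l(k)-l_0}{2n^2}-2. \tag{11}$$

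**Proof** By Lemma 2, no true string is marked when $L\ge\max\{1/\bar\varepsilon,\|x^*\|+1\}$. Let $\bar L$ be the least level that is at least every initial level and has no marked true string. Agents rise one level at a time, so by Lemma 4(2) none exceeds $\bar L$. We use three observations.

(i) *Lower levels are detected.* Suppose that nobody is traveling, and that an agent $i$ of level $L_i$ has a neighbor at the top level $L>L_i$. By Lemma 4(1), $\bar s<n$, so all top-level agents have height at least $L$. Put $\ell=L^{1/3}\ge L_i$. All other heights lie in $[-2\ell,2\ell]$, and $\kappa_i\le\ell/8$. Therefore
$$w_i\ge\frac8\ell(\ell^3-2\ell)-\frac\ell8\cdot4\ell=\frac{15}2\ell^2-16>L_i^2.$$
Agent $i$ applies R1 as soon as it is at rest.

(ii) *The group cannot stall.* Suppose that all agents are at rest at one level throughout a connectivity interval. Then some rule is applied in that interval. Otherwise the states are constant. Let $Z$ be the set of agents with the least rank $s$. The owner of $s$ is not in $Z$, since it would apply a rule. Thus an edge enters $Z$ during the interval, contradicting Lemma 4(3).

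(iii) *Ranks are bounded below level $\bar L$.* Let $L<\bar L$ be the top level, and let $t_L$ be the length of its first marked true string. Then $\bar s\le2nt_L$, because R1 has priority over R2 at $\sigma_{2nt_L}$.

There are finitely many level changes, and each trip takes finite time. After the last trip, all levels are equal by (i) and Assumption 4. If the ranks were bounded, all agents would eventually remain at rest without applying any rule, contrary to (ii). So $\bar s\to\infty$. By Lemma 4(1) all ranks tend to infinity, and by (iii) the common level is $\bar L$.

In the ball case, active agents are always at rest, and each trip occupies at most $2\bar L^2+1$ instants. Call $[k_l,k_{l+1})$ *quiet* if all agents are active at all times $k_l\le k\le k_{l+1}$. The number of intervals that are not quiet is bounded in terms of $n$ and $\bar L$.

In a quiet interval nobody applies R1. By (i) all levels are equal, and by (ii) the sum of the ranks increases. By (iii), at most $2n^2t_L$ quiet intervals occur at a level $L<\bar L$. Thus all but at most $l_0$ intervals are quiet at level $\bar L$, where $l_0$ does not depend on the graphs or weights.

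If $l(k)>l_0$, the sum of the ranks at time $k$ is at least $l(k)-l_0$. By Lemma 4(1), each rank is at least $(l(k)-l_0)/n-n$. This gives Eq. (11). ∎

**Theorem 1** Let Assumptions 1–4 hold. Apply the algorithm of Subsection 4.1 to system (1), with each agent knowing its index and $n$. Then, for all initial positions:

(1) $\lim_{k\to\infty}x_i(k)=x^*$ for every $i$.

(2) If every $U_i$ contains a ball about the origin, then for all $i$ and $k$,
$$F(x_i(k))-F^*\le C\exp\Big(-\frac{l(k)}{2200\,n^2d^3\ln d}\Big),\qquad d=n+r. \tag{12}$$
The constant $C$ depends on the objectives and the initial levels (4), but not otherwise on the graphs or weights.

**Proof** Consider the planner at level $\bar L$ along its true strings. For large $h$, Eq. (10) holds for $\hat x_h$ with $\varepsilon=\varepsilon_h$. The sequence $\hat x_h$ is bounded, and each cluster point lies in $X$ and has norm at most $\|x^*\|$. The least-norm point of $X$ is unique, so $\hat x_h\to x^*$.

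If bit $t$ is read in phase $h$, then $c(\beta_t)$ lies on the segment $[\hat x_{h-1},\hat x_h]$. Hence $c(\beta_t)\to x^*$. Each target of round $t$ is within $2^{-t}$ of $c(\beta_t)$. By Lemmas 4 and 5, the successive targets of every agent converge to $x^*$. The lengths of its moves therefore tend to zero, and Lemma 1 proves (1).

For (2), note that $d\ge3$ gives $n+d\lceil\log_2(8d^2+1)\rceil\le8d\ln d$. Phase $h$ has at most $34d^22^h\ln\bar L$ iterations. If bit $t$ is read in phase $h$ and $h$ is large, then
$$t\le544\,d^3(\ln d)\,2^h\ln\bar L+4\bar L^2(h+1)\le1100\,d^3(\ln d)\ln(1/\varepsilon_{h-1}).$$
Convexity and Eq. (10) give $F(c(\beta_t))-F^*\le(\|x^*\|^2+1)\varepsilon_{h-1}$ for large $h$. Moreover, $F$ is Lipschitz on the ball of radius $\bar L+1$. So there is a constant $C_1$ such that every true target $z$ of round $t$ satisfies
$$F(z)-F^*\le C_1\exp\big(-t/(1100\,d^3\ln d)\big).$$

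In the ball case, active agents are exactly at their targets. Equation (11) now gives Eq. (12) when $l(k)>l_0$. All positions have norm at most $\bar L+1$, so enlarging $C$ covers the remaining times. ∎

The knowledge of $n$ can be exchanged for a common bound on the data.

**Corollary 1** Let Assumptions 1–4 hold. Suppose that the agents know their indices but not $n$. Suppose also that they know a common level $L_0\ge\|x^*\|+1$ that satisfies Eq. (4) for every $i$. Then a modified algorithm satisfies both conclusions of Theorem 1, with $C$ depending also on $L_0$.

**Proof** Start agent $i$ at level $L_0^{3^i}$. At level $L_0^{3^{n'}}$, run the algorithm with $n'$ in place of $n$, and ignore marks in R1.

The initial top level is $\bar L=L_0^{3^n}$, where the correct size is used. The proofs above use only Eq. (9), finiteness of moves and the threshold test in R1 for agents below the top level. Hence Lemma 4 remains valid, and no agent leaves level $\bar L$. Lemma 5 holds with this $\bar L$, observation (iii) being unnecessary. By Lemma 2, $\hat x_h$ is not replaced by zero for large $h$. The proof of Theorem 1 applies. ∎

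For the converse, a *deterministic first-order algorithm* means a deterministic rule in which agent $i$ makes finitely many value and subgradient queries to $f_i$ per step. Information passes between agents only along current edges, and may include arbitrary messages.

**Theorem 2** Fix the input sets, graphs, weights and initial positions. If Assumption 1 or Assumption 4 fails, then for every deterministic first-order algorithm there are objectives satisfying Assumption 2 for which the distance from some $x_i(k)$ to $X$ does not tend to zero.

**Proof** If Assumption 1 fails for agent $i$, there is a unit vector $\eta$ with $\eta^{\mathrm T}u\le0$ on $K_i$. Then $\eta^{\mathrm T}x_i(k)$ is nonincreasing. Taking every $f_j(x)=\|x-x_i(0)-\eta\|^2$ keeps agent $i$ at distance at least 1 from $X$.

If Assumption 4 fails, some nonempty proper set $Z\subset\mathcal N$ receives no edge from outside from some time $k'$ on. Choose $j\notin Z$, and let all objectives other than $f_j$ be zero. Run the algorithm up to time $k'$ with $f_j(x)=[x]_1$. The query points have norms less than some $R$.

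For $a>R$, the function $f_j(x)=|[x]_1+a|-a$ gives the same answers to these queries. The entire trajectories of the agents in $Z$ are therefore the same for all $a>R$. They cannot approach $X=\{x:[x]_1=-a\}$ for two different values of $a$. ∎

**Remark 3** Theorem 1 improves the main theorem of Ref. [8] in three respects.

First, balance and bounded connectivity intervals are replaced by the necessary Assumption 4. The condition $T\sum_ja_{ij}(k)<1$ is also dropped.

Second, the objectives need not be differentiable or have bounded nonempty sets of minimizers. The input condition of Ref. [8], which implies the ball case, is replaced by the necessary Assumption 1.

Third, the limit is identified and a rate is obtained. Under the hypotheses of Ref. [8], with intervals of length at most $\alpha$, we have $l(k)\ge\lfloor k/\alpha\rfloor$. Equation (12) is then geometric in $k$.

These gains use a different algorithm and the additional knowledge listed in Section 1. The thresholds shrink geometrically, so additive measurement noise is not covered. We also do not treat the state and interaction constraints of Refs. [9,10].

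## 5. Examples

The following analytic examples illustrate the scope and sharpness of the results.

**Example 1** Let $r=2$ and $n\ge3$. Let each $U_i$ consist of three unit segments from the origin at mutual angles of $120^\circ$. Take $f_1(x)=[x]_1$ and $f_i(x)=2\|x-z_i\|$ for $i\ge2$, with arbitrary points $z_i$. Activate the edges of a directed ring in cyclic order, one at each of the times $1,2,4,8,\ldots$, with weight $1/T$. No other edge is ever present. All five assumptions of Ref. [8] fail, but Theorem 1(1) applies.

**Example 2** Our algorithm extracts one of at most $4n+2$ symbols from each measurement. For algorithms with finitely many symbols, geometric decay in $l(k)$ is the best possible order. This follows from a counting argument of the type used in Ref. [21].

Let $n=2$, $r=1$, $f_1=0$ and $f_2(x)=|x-a|$ with $a\in[0,1]$. Let both edges be present at an arbitrary infinite set of times, and neither edge otherwise. Suppose that agent 1 is deterministic and reads $w_1$ through a $Q$-valued quantizer, which may depend on its earlier readings.

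As $a$ varies, $x_1(k_l)$ takes at most $Q^l$ values. The set of $a$ with $|x_1(k_l)-a|<(2Q)^{-l}$ thus has measure at most $2^{1-l}$. By the Borel–Cantelli lemma, for almost every $a$,
$$F(x_1(k_l))-F^*\ge(2Q)^{-l}\quad\text{for all large }l.$$
We do not claim that the dependence on $n$ and $r$ in Eq. (12) is optimal.

**Example 3** The indices cannot simply be dropped, even when $n$ is known. The argument is the usual symmetry argument for anonymous networks.[22]

Let $f(x)=x^2$ and $\tilde f(x)=(x-3)^2$. Consider two three-agent networks with objectives $(f,\tilde f,\tilde f)$ and $(f,f,\tilde f)$. All agents start at $0$, have the same input set, and have $\kappa_i=2$. Each senses all agents of the other type, with equal weights summing to 1.

Under any deterministic rule that uses Eq. (2) but no indices, induction shows that agents of the same type have the same trajectory in both networks. The optimal points are $2$ and $1$, respectively, so the rule fails on at least one network.

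## 6. Conclusion

For numbered agents that know the network size and bounds on their own weights, we have determined when convex optimization is solvable under the constrained dynamics (1). The admissible inputs must positively span the space, and the recurring edges must form a strongly connected graph. One noiseless scalar measurement per step then suffices. If the input sets contain a ball about the origin, the objective error is geometric in the number of connectivity intervals. Whether both the network size and the common bound of Corollary 1 can be left unknown is not settled here.

## References

[1] Nedić A and Ozdaglar A 2009 *IEEE Trans. Autom. Control* **54** 48

[2] Nedić A and Olshevsky A 2015 *IEEE Trans. Autom. Control* **60** 601

[3] Nedić A, Olshevsky A and Shi W 2017 *SIAM J. Optim.* **27** 2597

[4] Liang L, Song Y and Yuan K, *Decentralized optimization over time-varying row-stochastic digraphs*, arXiv:2512.24483

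[5] Zhang J, You K and Başar T, *Distributed discrete-time optimization in multi-agent networks using only sign of relative state*, arXiv:1709.08360

[6] Lin P, Ren W and Gao H 2017 *IEEE Trans. Autom. Control* **62** 5788

[7] Lin P, Ren W, Yang C H and Gui W H 2019 *IEEE Trans. Autom. Control* **64** 2575

[8] Shen X Y, Su S and Hou H L 2021 *Chin. Phys. B* **30** 120507

[9] Lin P, Xu J, Ren W, Yang C H and Gui W H 2021 *IEEE Trans. Autom. Control* **66** 5569

[10] Lin P, Zeng C, Zhang J and Xia Y 2025 *IEEE Trans. Autom. Control* **70** 3862

[11] Moreau L 2005 *IEEE Trans. Autom. Control* **50** 169

[12] Shi G, Johansson K H and Hong Y 2013 *IEEE Trans. Autom. Control* **58** 610

[13] Olshevsky A, Paschalidis I C and Spiridonoff A, *Fully asynchronous push-sum with growing intercommunication intervals*, arXiv:1802.08634

[14] Redder A, Ramaswamy A and Karl H, *Distributed gradient-based optimization in the presence of dependent aperiodic communication*, arXiv:2201.11343

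[15] Shi G and Johansson K H, *Finite-time and asymptotic convergence of distributed averaging and maximizing algorithms*, arXiv:1205.1733

[16] Dieudonné Y, Dolev S, Petit F and Segal M, *Deaf, dumb, and chatting robots*, arXiv:0902.3549

[17] Bouzid Z, Dolev S, Potop-Butucaru M and Tixeuil S, *RoboCast: asynchronous communication in robot networks*, arXiv:1006.5877

[18] Grötschel M, Lovász L and Schrijver A 1988 *Geometric Algorithms and Combinatorial Optimization* (Berlin: Springer)

[19] Vempala S S, Wang R and Woodruff D P, *The communication complexity of optimization*, arXiv:1906.05832

[20] Awerbuch B 1985 *J. ACM* **32** 804

[21] Tsitsiklis J N and Luo Z Q 1987 *J. Complexity* **3** 231

[22] Hendrickx J M and Tsitsiklis J N 2015 *Fundamental limitations for anonymous distributed systems with broadcast communications*, Proceedings of the 53rd Annual Allerton Conference on Communication, Control, and Computing
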